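\documentclass[preprint,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\im}{\,{\rm Im}\,}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Lattice ensembles with column constraints: lower bounds on the
level density near the Goldstone energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study real-symmetric random matrices with zero column sums and
independent hopping of both signs on the bonds of a graph. Shukla and
Sadhukhan proposed to describe such matrices by a Brownian ensemble, whose
level density is bounded. We prove lower bounds that limit this description.

If the hopping and its reciprocal have positive, locally H\"older densities,
the mean level density on every graph is within a constant factor of that
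for Cauchy hopping. On the hypercubic lattice it then diverges at the
Goldstone energy as $|E|^{-1/2}$ for $d=1$ and as $\ln(1/|E|)$ for $d=2$, and
is bounded for $d\ge3$. The integrated lower bound extends to some laws of
finite variance. For Gaussian hopping of any mean, the same three laws hold
in integrated form on bond-decorated lattices, including the chain and the
Lieb lattice. For Gaussian hopping on the plain square lattice we prove the
integrated logarithmic law after averaging the mean over an arbitrary
interval, and unboundedness for a dense $G_\delta$ set of means.
\end{abstract}

\maketitle

\section{Introduction}

Impedance networks, spin waves and harmonic vibrations all lead to matrices
whose columns sum to zero. The sum rule makes the uniform vector an
eigenvector, the Goldstone mode, at energy zero. When the couplings take both
signs, as in a reactance network or a mechanically unstable solid, this energy
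lies inside the spectrum. It is natural to ask whether the sum rule only adds
one level there or reorganizes the neighboring levels too.

Shukla and Sadhukhan \cite{ss1} argued that column constrained ensembles,
including those with nearest-neighbor hopping in any dimension $d$, can be
mapped to a Brownian ensemble. The level density would then be the bounded
density of that ensemble plus a delta function for the Goldstone level. Here
we determine how far this picture can hold, for several classes of hopping.

Let $n(\epsilon)$ be the fraction of levels in $[-\epsilon,\epsilon]$ for an
infinite lattice, and for $0<\epsilon\le 1/2$ put
\begin{equation}
h_1(\epsilon)=\epsilon^{-1/2},\qquad h_2(\epsilon)=\ln(1/\epsilon),\qquad
h_d(\epsilon)=1\quad(d\ge3).
\end{equation}
The symbol $\asymp$ denotes two-sided bounds with positive constants. We prove
the following.
\begin{itemize}
\item[(A)] On the hypercubic lattice $n(\epsilon)\asymp\epsilon h_d(\epsilon)$
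if the hopping and its reciprocal have positive, locally H\"older densities.
The lower bound also holds for regular even densities with tails $|w|^{-p}$,
$2\le p\le4$. Both facts follow from inequalities valid on every finite graph.
\item[(B)] For Gaussian hopping of any mean,
$n(\epsilon)\asymp\epsilon h_d(\epsilon)$ on the hypercubic lattice with one
extra site on each bond.
\item[(C)] For Gaussian hopping on the plain square lattice, the average of
$n(\epsilon)$ over any bounded interval of means is
$\asymp\epsilon\ln(1/\epsilon)$ as $\epsilon\to0$.
\end{itemize}
In these cases a bounded density is impossible for $d\le2$. We do not settle
the plain Gaussian square lattice at a prescribed mean. The function $h_d$ is
the one suggested by the solvable Cauchy model \cite{lloyd} and by mean-field
theory. Our contribution is to prove it for other distributions, without a
small parameter.

We proceed as follows. Section II defines the ensembles. Section III derives
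the main tool, an orthogonality relation between the waves scattered by
different bonds. Section IV treats the three cases. Section V compares the
results with the Brownian ensemble and with earlier work, and section VI lists
open questions. Two auxiliary arguments are given in the appendices.

\section{Lattice ensembles with column sum rule}

Consider a connected simple graph with $N\ge2$ sites. To a bond
$\ell=\{k,k'\}$ attach the vector $v_\ell=\delta_k-\delta_{k'}$, with either
orientation, and define
\begin{equation}
H=\sum_\ell w_\ell\,v_\ell v_\ell^T,\qquad L=\sum_\ell v_\ell v_\ell^T .
\end{equation}
The $w_\ell$ are independent, with a common density $\rho$. Thus
$H_{kk'}=-w_\ell$ and every column of $H$ sums to zero. For Gaussian $\rho$ on
a lattice this is case III of \cite{ss1}, with $b_1=0$ and zero column
constant.

The graph Laplacian $L$ has non-zero eigenvalues
$\omega_1,\dots,\omega_{N-1}$, with real orthonormal eigenvectors $f_j$. The
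eigenvalues of $H$ on the complement of the uniform vector are
$e_1,\dots,e_{N-1}$. We write $\langle\cdot\rangle$ for the ensemble average,
$R_1(E)$ for the density of $\langle\sum_n\delta(E-e_n)\rangle$ when it
exists, and
\begin{equation}
\mathcal N(\epsilon)=\big\langle\#\{n:-\epsilon<e_n\le\epsilon\}\big\rangle,
\qquad S(\epsilon)=\sum_{j=1}^{N-1}\frac{\epsilon}{\epsilon+\omega_j}.
\end{equation}
The Goldstone level is not counted in $R_1$ or $\mathcal N$.

For growing periodic lattices the mean level distribution has a weak limit
\cite{pf}, and $n(\epsilon)$ is its mass on $[-\epsilon,\epsilon]$. On the
hypercubic lattice, with $\omega(k)=\sum_{i=1}^d(2-2\cos k_i)$,
\begin{equation}
\frac{S(\epsilon)}{N\epsilon}\to
g(\epsilon)\equiv\int_{[-\pi,\pi]^d}\frac{{\rm d}k}{(2\pi)^d}\,
\frac1{\epsilon+\omega(k)},\qquad
g(\epsilon)\asymp h_d(\epsilon)\quad(\epsilon\le\tfrac12).
\label{g}
\end{equation}

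For $r=0,1$, suppose $t^r\rho(t)\in L^2(\mathbb R)$ and put
\begin{equation}
\phi_r(\zeta)=\int\frac{t^r\rho(t)}{t-\zeta}\,{\rm d}t,\qquad \im\zeta>0 .
\end{equation}
Then $\phi_r$ lies in the Hardy space $H^2$ of the upper half-plane, and its
boundary values satisfy $\im\phi_r(t)=\pi t^r\rho(t)$ \cite{koosis}. We use two
conditions, each understood to include the corresponding $L^2$ assumption and
to hold for almost all $t$:
\begin{equation}
{\rm (L)}\quad|\phi_1(t)|^2\le\pi\kappa\,\rho(t),\qquad\qquad
{\rm (U)}\quad|\phi_0(t)|^2\le\pi\gamma^{-1}\rho(t).
\end{equation}
Here $\kappa$ and $\gamma$ are positive constants. The centered Cauchy law of
width $s$ satisfies both with $\kappa=\gamma=s$. Appendix A verifies the
following examples.
\begin{itemize}
\item[(a)] If $w$ and $1/w$ have positive, locally H\"older densities on
$\mathbb R$, then (L) and (U) hold.
\item[(b)] If $\rho$ is even and $C^1$, with $\rho\asymp(1+|t|)^{-p}$,
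$|\rho'|\le C(1+|t|)^{-p-1}$ and $2\le p\le4$, then (L) holds. For $p>3$ the
variance is finite.
\item[(c)] If $w',w''$ are independent Gaussians with the same mean and unit
variance, the series combination $w'w''/(w'+w'')$ is of type (a).
\end{itemize}

We also need the weak-type inequality \cite{koosis}. If $m$ is the Stieltjes
transform of a finite positive measure $\tau$, then for all $\delta\ge0$ and
$T>0$,
\begin{equation}
\big|\{x\in\mathbb R:\ |m(x+i\delta)|>T\}\big|\le C_0\,\tau(\mathbb R)/T ,
\label{weak}
\end{equation}
with $C_0$ an absolute constant.

\section{Effect of bond disorder on the averaged Green's function}

Let $z=E+i\eta$ with $\eta>0$, and let $G=(H-z)^{-1}$. Then $G^T=G$ and
\begin{equation}
\eta\,G^\dagger G=(G-G^\dagger)/2i .
\label{ward}
\end{equation}
A source $f$ produces the wave $\psi=Gf$ and dissipates the power
$\im f^\dagger Gf$. The next lemma shows that the averaged wave loses power on
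every bond, however small $\eta$ is.

\begin{lemma}
Let $r\in\{0,1\}$, $t^r\rho\in L^2$ and $|\phi_r|^2\le\pi K\rho$ almost
everywhere. For every non-random $f\in\mathbb C^N$,
\begin{equation}
\im f^\dagger\langle G\rangle f\ \ge\ \eta\,|\langle\psi\rangle|^2+
\frac1K\sum_\ell\big|\langle w_\ell^r\,v_\ell^T\psi\rangle\big|^2 .
\label{bessel}
\end{equation}
\end{lemma}

\pf Give random vectors the inner product
$(X,Y)=\eta\langle X^\dagger Y\rangle$. By eq.(\ref{ward}), the left side of
eq.(\ref{bessel}) is $(\psi,\psi)$. We construct an orthogonal system and apply
Bessel's inequality.

Let $G_0$ be $G$ evaluated at $w_\ell=0$. The rank-one formula gives
\begin{equation}
Gv_\ell=\frac{y_\ell}{w_\ell-\zeta_\ell},\qquad
\zeta_\ell=-\frac1{v_\ell^TG_0v_\ell},\qquad
y_\ell=\frac{G_0v_\ell}{v_\ell^TG_0v_\ell}.
\label{rank1}
\end{equation}
Here $\im\zeta_\ell>0$, $v_\ell^Ty_\ell=1$, and neither $\zeta_\ell$ nor
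$y_\ell$ depends on $w_\ell$. Define
\begin{equation}
\chi_\ell=\frac{\overline{\phi_r(w_\ell)}}{\pi\rho(w_\ell)},\qquad
X_\ell=\chi_\ell\,Gv_\ell ,
\end{equation}
so that $\bar\chi_\ell=\chi_\ell+2iw_\ell^r$. Note that $\phi_r$ vanishes
almost everywhere on the set where $\rho$ does.

{\it Norm.} By eqs.(\ref{ward}) and (\ref{rank1}),
\begin{equation}
(X_\ell,X_\ell)=\Big\langle\int\frac{|\phi_r(t)|^2}{\pi^2\rho(t)}
\im\frac1{t-\zeta_\ell}\,{\rm d}t\Big\rangle\le K .
\end{equation}

{\it Mean.} Since $\phi_r\in H^2$, we have
$\int\overline{\phi_r(t)}\,(t-\zeta)^{-1}{\rm d}t=0$ for $\im\zeta>0$. Hence
$X_\ell$ averages to zero over $w_\ell$ alone, for all values of the other
bonds. In particular it is orthogonal to every non-random vector.

{\it Orthogonality.} For $\ell\ne\ell'$, eq.(\ref{ward}) gives
\begin{equation}
\eta\,X_\ell^\dagger X_{\ell'}=\frac1{2i}\Big[\bar\chi_\ell\,v_\ell^TX_{\ell'}
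-\chi_{\ell'}\,\overline{v_{\ell'}^TX_\ell}\Big].
\end{equation}
Fix all bonds except $t=w_\ell$ and $t'=w_{\ell'}$. The first term averages to
zero over $t'$, and the second over $t$.

To justify Fubini's theorem here, let $V=(v_\ell,v_{\ell'})$, which has rank
two. The matrix $M=V^TGV$ equals $({\rm diag}(t,t')-Z)^{-1}$ for a fixed $Z$
with positive definite imaginary part. So $M$ is bounded, and
\[
(t'-Z_{22})M_{22}=1+Z_{21}M_{12},\qquad (t-Z_{11})M_{12}=Z_{12}M_{22}.
\]
Therefore $|M_{12}|\le C(Z)(1+|t|)^{-1}(1+|t'|)^{-1}$. As $\phi_r\in L^2$, both
terms are absolutely integrable. Thus $(X_\ell,X_{\ell'})=0$.

{\it Overlap with $\psi$.} Eq.(\ref{ward}) and $G^T=G$ give
\begin{equation}
\eta\,X_\ell^\dagger\psi=w_\ell^r\,v_\ell^T\psi+
\frac1{2i}\big(X_\ell^Tf-X_\ell^\dagger f\big).
\end{equation}
Hence $(X_\ell,\psi)=\langle w_\ell^rv_\ell^T\psi\rangle$. Projecting $\psi$ on
the non-random vectors and on the $X_\ell$ proves eq.(\ref{bessel}). \eop

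\section{Level density near the Goldstone energy}

\noindent{\bf Case A: Hopping with power-law tails on an arbitrary graph}

\begin{theorem}
The following hold on every connected graph, for all $\eta,\epsilon>0$.

(i) Under (L), with an absolute constant $c>0$,
\begin{equation}
\Big\langle\frac{\eta}{H^2+\eta^2}\Big\rangle\ge\frac1{\kappa L+\eta},\qquad
\mathcal N(\epsilon)\ge c\,S(\epsilon/\kappa).
\end{equation}

(ii) Under (U),
\begin{equation}
\Big\langle\frac{\eta}{H^2+\eta^2}\Big\rangle\le\frac1{\gamma L+\eta},\qquad
\mathcal N(\epsilon)\le2\,S(\epsilon/\gamma).
\end{equation}

(iii) Under both conditions $\gamma\le\kappa$ and $R_1$ exists. Put
$s=\sqrt{\kappa\gamma}$ and
$C_*=\sqrt{\kappa/\gamma}+\sqrt{\kappa/\gamma-1}$. For almost every $E$,
\begin{equation}
\frac{R^{(s)}(E)}{C_*}\le R_1(E)\le C_*R^{(s)}(E),\qquad
R^{(s)}(E)=\frac1\pi\sum_{j=1}^{N-1}\frac{s\omega_j}{E^2+s^2\omega_j^2}.
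\label{two}
\end{equation}
\end{theorem}

The matrix inequalities are in the sense of quadratic forms. For centered
Cauchy hopping they and eq.(\ref{two}) are equalities.

\medskip
\pf Let $B$ be the matrix with rows $v_\ell^T$, so that $L=B^TB$. Write
$P=\im f^\dagger\langle G\rangle f$, and let
$J_\ell=\langle w_\ell v_\ell^T\psi\rangle$ be the mean current. Lemma 1 gives
\begin{align}
P&\ge\eta|\langle\psi\rangle|^2+\kappa^{-1}|J|^2&&\text{under (L)},\label{PL}\\
P&\ge\langle\psi\rangle^\dagger(\gamma L+\eta)\langle\psi\rangle
&&\text{under (U)}.\label{PU}
\end{align}
The sum rule enters through current conservation. Averaging $(H-z)\psi=f$
gives
\begin{equation}
B^TJ-z\langle\psi\rangle=f.
\label{kirch}
\end{equation}

{\it Matrix inequalities.} Take $z=i\eta$. Under (L), pair eq.(\ref{kirch})
with $u=(\kappa L+\eta)^{-1}f$. The Cauchy--Schwarz inequality and
eq.(\ref{PL}) give
\[
(u^\dagger f)^2\le P\,u^\dagger(\kappa L+\eta)u=P\,u^\dagger f ,
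\]
which is the matrix bound in (i). Under (U), eq.(\ref{PU}) gives
\[
P^2\le|f^\dagger\langle\psi\rangle|^2\le P\,f^\dagger(\gamma L+\eta)^{-1}f ,
\]
which is the matrix bound in (ii). The bound on $\mathcal N$ in (ii) follows
from $1_{|e|\le\epsilon}\le2\epsilon^2/(e^2+\epsilon^2)$.

{\it Single modes.} Now take $f=f_j$, $\omega=\omega_j$ and any $z$. Let
$\nu_j$ be the averaged spectral measure of $H$ in $f_j$, and let
$a(z)=f_j^T\langle\psi\rangle$ be its Stieltjes transform. The mean level
distribution is $\sum_j\nu_j$. We have
\[
|\langle\psi\rangle|\ge|a|,\qquad
\langle\psi\rangle^\dagger L\langle\psi\rangle\ge\omega|a|^2,\qquad
|1+za|^2=|(Bf_j)^TJ|^2\le\omega|J|^2 ,
\]
the last by eq.(\ref{kirch}). So eqs.(\ref{PL}) and (\ref{PU}) imply,
respectively,
\begin{equation}
|1+za|^2\le\kappa\omega\,(\im a-\eta|a|^2),\qquad
\gamma\omega|a|^2\le\im a-\eta|a|^2 .
\label{mode}
\end{equation}

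{\it The count in (i).} Let $p$ be the mass of the restriction of $\nu_j$ to
$(-\epsilon,\epsilon)$, and $a_{\rm in}$ its Stieltjes transform. For almost
every real $E$ with $|E|\le\epsilon/2$,
\[
1+Ea(E)=\int_{|e|\ge\epsilon}\frac{e\,{\rm d}\nu_j(e)}{e-E}+p+Ea_{\rm in}(E).
\]
The first two terms are real and add up to at least $2/3$.

Suppose $p\le1/(3C_0)$. By eq.(\ref{weak}), $|a_{\rm in}(E)|\le2/(3\epsilon)$
on a subset of $[-\epsilon/2,\epsilon/2]$ of measure at least $\epsilon/2$. On
this subset $|1+Ea|\ge1/3$, so eq.(\ref{mode}) gives
$\im a(E)\ge1/(9\kappa\omega)$. Since $\pi^{-1}\im a$ is the density of the
absolutely continuous part of $\nu_j$, we get
$p\ge\epsilon/(18\pi\kappa\omega)$.

In all cases, therefore, $p\ge c\,\epsilon/(\epsilon+\kappa\omega_j)$. Summing
over $j$ completes (i).

{\it Part (iii).} Define $\sigma(z)=x-iy$ by $a=(\omega\sigma-z)^{-1}$.
Eq.(\ref{mode}) becomes
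\begin{equation}
x^2+y^2\le\kappa y,\qquad y\ge\gamma .
\label{lens}
\end{equation}
Thus $\gamma\le\kappa$, and $a$ and $\sigma$ are bounded analytic functions. So
$\nu_j$ has the density $\omega/(\pi Q)$, where
\[
Q=\big[(E-\omega x)^2+\omega^2y^2\big]/y
\]
and $x,y$ are boundary values obeying eq.(\ref{lens}). For fixed $x,y$, regard
$Q$ as a positive quadratic form in $(E/\sqrt s,\ \omega\sqrt s)$. Its
determinant is $1$, and its trace is
\[
\frac sy+\frac{x^2+y^2}{sy}\le2\sqrt{\kappa/\gamma}=C_*+C_*^{-1}.
\]
Hence $Q/(E^2/s+s\omega^2)$ lies between $C_*^{-1}$ and $C_*$. Summing over $j$
gives eq.(\ref{two}). \eop

Statement (A) of the introduction follows from examples (a), (b) and
eq.(\ref{g}). In case (a), eq.(\ref{two}) passes to the infinite lattice. The
density per site is then comparable to
$\int\omega(k)\,[E^2+\omega(k)^2]^{-1}{\rm d}k$, which is $\asymp h_d(|E|)$ for
$0<|E|\le1/2$.

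\vspace{0.2in}
\noindent{\bf Case B: Gaussian hopping on a decorated lattice}
\vspace{0.1in}

A Gaussian satisfies neither (L) nor (U), but two Gaussian bonds in series
satisfy both. Take a connected graph of maximal degree $\Delta$ and insert one
new site in each bond. The square lattice becomes the Lieb lattice, and a chain
remains a chain. Let $H'$ be the column constrained matrix of the new graph,
with independent Gaussian hopping of mean $b$ and variance $1$. Let
$\mathcal N'$ be its level count, while $S$ still refers to the original graph.

\begin{theorem}
For every real $b$ there are $c,C>0$, depending only on $b$ and $\Delta$, such
that
\begin{equation}
c\,S(\epsilon)\le\mathcal N'(\epsilon)\le C\,S(\epsilon),\qquad0<\epsilon\le1 .
\end{equation}
In particular $n(\epsilon)\asymp\epsilon h_d(\epsilon)$ on the decorated
hypercubic lattice.
\end{theorem}

\pf Label the new site on $\ell=\{k,k'\}$ by $\ell$. Let $w'_\ell,w''_\ell$ be
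the weights joining it to $k,k'$, and put
$c_\ell=w'_\ell w''_\ell/(w'_\ell+w''_\ell)$. Completing the square gives
\begin{equation}
u^TH'u=\sum_\ell c_\ell(u_k-u_{k'})^2+\sum_\ell(w'_\ell+w''_\ell)
\Big(u_\ell-\frac{w'_\ell u_k+w''_\ell u_{k'}}{w'_\ell+w''_\ell}\Big)^2 .
\end{equation}
The first sum defines a matrix $H^c$ on the original graph. By example (c),
Theorem 1 applies to its count $\mathcal N^c$.

Let $\iota(X)$ be the number of non-positive eigenvalues of $X$. It is
non-increasing in $X$. Let $\Pi$ project on the original sites. By Sylvester's
law of inertia,
\begin{equation}
\big\langle\iota(H'-t\Pi)-\iota(H'+t\Pi)\big\rangle=1+\mathcal N^c(t),
\qquad t>0 .
\label{sylv}
\end{equation}
With the identity in place of $\Pi$, the left side is $1+\mathcal N'(t)$. Since
$0\le\Pi\le1$, we get $\mathcal N'(\epsilon)\ge\mathcal N^c(\epsilon)$. This
proves the lower bound.

For the upper bound, use $u_\ell^2\le2u_k^2+2(u_\ell-u_k)^2$. It gives
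$1\le\Delta'\Pi+2L'$, where $\Delta'=1+2\Delta$ and $L'$ is the Laplacian of
the half-bonds carrying the $w'_\ell$. Hence
\[
1+\mathcal N'(\epsilon)\le
\big\langle\iota(H'-2\epsilon L'-\Delta'\epsilon\Pi)
-\iota(H'+2\epsilon L'+\Delta'\epsilon\Pi)\big\rangle .
\]
The terms $\pm2\epsilon L'$ shift each $w'_\ell$ by $\pm2\epsilon$. We undo
these shifts one at a time. As a function of a single weight, $\iota$ is
monotone and varies by at most one. The Gaussian density is below $1/2$, so each
step changes $\langle\iota\rangle$ by at most $\epsilon$. There are at most
$\Delta N/2$ bonds, and eq.(\ref{sylv}) yields
\[
\mathcal N'(\epsilon)\le\mathcal N^c(\Delta'\epsilon)+\Delta N\epsilon .
\]
Theorem 1(ii) bounds the first term. The second is at most $CS(\epsilon)$
because $\omega_j\le2\Delta$. \eop

\vspace{0.1in}
\noindent{\bf Case C: Gaussian hopping on the square lattice}
\vspace{0.1in}

Now take the plain hypercubic lattice with $w_\ell=\xi_\ell-b$, where the
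$\xi_\ell$ are standard Gaussians. The hopping $H_{kk'}$ has mean $b$, and we
write $n_b(\epsilon)$ for the fraction of levels.

\begin{theorem}
Let $I$ be a bounded interval of positive length. In every dimension,
$\int_In_b(\epsilon)\,{\rm d}b\le C_{I,d}\,\epsilon h_d(\epsilon)$ for
$\epsilon\le1/2$. For $d=2$ there is $c_I>0$ such that, for all sufficiently
small $\epsilon$,
\begin{equation}
\int_In_b(\epsilon)\,{\rm d}b\ \ge\ c_I\,\epsilon\ln(1/\epsilon).
\label{avg}
\end{equation}
Moreover, for $d=2$, $\limsup_{\epsilon\to0}n_b(\epsilon)/\epsilon=\infty$ for
all $b$ in a dense $G_\delta$ subset of $\mathbb R$.
\end{theorem}

We work on a finite torus, in the complement of the uniform vector. Put
\begin{equation}
u_\ell=L^{-1/2}v_\ell,\qquad
\mathcal K=\sum_\ell\xi_\ell u_\ell u_\ell^T,\qquad
\mathcal R_\eta(\lambda)=(\mathcal K-i\eta L^{-1}-\lambda)^{-1}.
\end{equation}
Then $\sum_\ell u_\ell u_\ell^T=1$ and
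$(H-i\eta)^{-1}=L^{-1/2}\mathcal R_\eta(b)L^{-1/2}$. The following lemma is
proved in appendix B.

\begin{lemma}
Let $d=2$. For every interval $I$ of positive length there is $c_0(I)>0$ such
that, for every torus and every non-random real unit vector $f$, the averaged
spectral measure of $\mathcal K$ in $f$ gives $I$ mass at least $c_0(I)$.
\end{lemma}

\noindent{\it Proof of Theorem 3.} Constants may depend on $I$. Define
\begin{equation}
Y_b(\eta)=\frac1N\Big\langle\sum_n\frac{\eta}{e_n^2+\eta^2}\Big\rangle
=\frac1N\sum_j\frac1{\omega_j}
\im\big\langle f_j^T\mathcal R_\eta(b)f_j\big\rangle .
\label{Y}
\end{equation}
For $\eta>0$ the function $f_j^T\mathcal R_\eta(\lambda)f_j$ is rational. It is
analytic with positive imaginary part for $\im\lambda\ge0$, and behaves as
$-1/\lambda$ at infinity. It is therefore the Stieltjes transform of the
probability density $\pi^{-1}\im f_j^T\mathcal R_\eta(b)f_j$.

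{\it Upper bound.} The $j$th term of the sum in eq.(\ref{Y}) has integral over
$I$ at most $\min(\pi/\omega_j,|I|/\eta)$. Write
\[
\bar Y(\eta)=\lim_{N\to\infty}\int_IY_b(\eta)\,{\rm d}b,\qquad
\bar n(\epsilon)=\int_In_b(\epsilon)\,{\rm d}b .
\]
Then, for all $\epsilon>0$,
\begin{equation}
\bar n(\epsilon)\le2\epsilon\,\bar Y(\epsilon)\le C\epsilon\,g(\epsilon).
\label{up}
\end{equation}

{\it Lower bound on $\bar Y$.} Let $d=2$ and $D=(L+\eta)^{-1}$. Let $\tau_\eta$
and $\tau_0$ be the measures with Stieltjes transforms
$\langle\Tr D\mathcal R_\eta\rangle$ and $\langle\Tr D\mathcal R_0\rangle$. Both
have mass $\Tr D$. Let $I'$ be the middle half of $I$. By eq.(\ref{Y}) and
Lemma 2,
\[
N\int_IY_b(\eta)\,{\rm d}b\ge\pi\tau_\eta(I),\qquad
\tau_0(I')\ge c_0(I')\,\Tr D .
\]

At most $CNt$ of the $\omega_j$ lie in $(0,t]$. So for any $\Theta>0$, the
matrix $\eta L^{-1}$ is a sum of two non-negative matrices, one of norm at most
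$1/\Theta$ and one of rank at most $C\Theta\eta N$. Remove them in turn. At
$\im\lambda=\delta$ all the resolvents involved have norm at most $1/\delta$,
and $\|D\|\le1/\eta$. The resolvent identity gives
\[
\big|\Tr D\,[\mathcal R_\eta(\lambda)-\mathcal R_0(\lambda)]\big|
\le\frac{\Tr D}{\Theta\delta^2}+\frac{C\Theta N}{\delta}.
\]
For $\delta\le|I'|$ and any positive measure $\tau$ with Stieltjes transform
$m$, the form of the Poisson kernel gives
\[
\tfrac14\,\tau(I')\le\frac1\pi\int_{I'}\im m(x+i\delta)\,{\rm d}x
\le\tau(I)+C\delta\,\tau(\mathbb R).
\]
Use the left inequality for $\tau_0$ and the right one for $\tau_\eta$. This
yields
\[
\tau_\eta(I)\ge\Big[\frac{c_0(I')}4-C\delta-\frac C{\Theta\delta^2}\Big]\Tr D
-\frac{C\Theta N}\delta .
\]
Fix $\delta$ small and then $\Theta$ large, so that the bracket is positive.
Since $\Tr D/N\to g(\eta)$, and $g(\eta)\to\infty$ as $\eta\to0$, we obtain
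\begin{equation}
\bar Y(\eta)\ge c\,g(\eta)\qquad\text{for all small }\eta .
\label{low}
\end{equation}

{\it Level count.} Let $0<\theta<1$. Split the energies $|e|>\epsilon$ into
dyadic shells and use eq.(\ref{up}). As $g$ is decreasing,
\[
c\,g(\epsilon)\le\bar Y(\theta\epsilon)\le
\frac{\bar n(\epsilon)}{\theta\epsilon}
+\sum_{m\ge0}\frac{\theta\,\bar n(2^{m+1}\epsilon)}{4^m\epsilon}
\le\frac{\bar n(\epsilon)}{\theta\epsilon}+C\theta\,g(\epsilon).
\]
A small fixed $\theta$ gives eq.(\ref{avg}).

{\it Generic means.} By the resolvent identity, $Y_b(\eta)$ is Lipschitz in $b$
with constant $8/\eta^2$. So is its infinite-volume limit $Y^\infty_b(\eta)$.
For each integer $m\ge1$, the set of $b$ with $Y^\infty_b(\eta)>m$ for some
$\eta<1/m$ is therefore open. It is dense because eq.(\ref{low}) holds for every
$I$. By Baire's theorem the intersection of these sets is a dense $G_\delta$.
A bound $n_b(\epsilon)=O(\epsilon)$ would make $Y^\infty_b$ bounded, so it fails
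on this intersection. \eop

\section{Comparison with Brownian ensembles and earlier work}

\noindent{\bf The Brownian mapping:} Section V of \cite{ss1} relates the
constrained level density to the Brownian one by
$R_{1c}(r)=R_{1b}(r)\,(1+\delta(r))$. The mapping is argued for infinite range
and then extended approximately to nearest-neighbor hopping. The Brownian
ensemble used there has independent Gaussian diagonal elements, whose spread is
comparable to the spectral width. By Wegner's estimate \cite{wegner}, its level
density is bounded in units of that width.

The relation would therefore give $n(\epsilon)=O(\epsilon)$. With Gaussian
hopping, Theorems 2 and 3 exclude this for the chain and the Lieb lattice at
every mean, and for the square lattice at a dense $G_\delta$ set of means. For
$d\ge3$ our upper bounds show that this obstruction disappears, in the
respective senses of cases A, B and C.

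The joint density in \cite{ss1} also contains a factor $\prod_n|e_n|$, read as
repulsion from the Goldstone level. Under (L) and (U) the mean density has no
corresponding hole, since $R^{(s)}$ in eq.(\ref{two}) is largest at $E=0$.

\vspace{0.1in}
\noindent{\bf Earlier results:} For infinite range, bulk GOE statistics were
derived in \cite{fyod} and proved in \cite{hl}, and the extreme levels are
treated in \cite{clo}. Singularities of random chains at zero energy go back to
Dyson \cite{dyson}; for couplings of both signs see \cite{sp}. The main new
content here concerns $d\ge2$ and general graphs.

A zero-energy singularity for unstable lattices was found by Taraskin and
Elliott \cite{te}, who explained it in a mean-field approximation; see also
\cite{sbr}. In such a treatment the bonds are replaced by one complex effective
coupling. Eq.(\ref{lens}) shows that, under (L) and (U), the exact effective
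coupling of every mode stays in a compact subset of the lower half-plane.

The function $R^{(s)}$ is what Lloyd's contour argument \cite{lloyd} gives for
Cauchy hopping. That argument also applies to mixtures of Cauchy laws, but these
never have finite variance. Wegner estimates for hopping disorder, such as that
of \cite{kn}, are restricted to non-zero energies. We know of no earlier proof
of the two-dimensional divergence for Gaussian or other finite-variance hopping.

\vspace{0.1in}
\noindent{\bf Origin of the tools:} Analyticity in a single coupling is Lloyd's
idea. The integrals over one bond and over $b$ are forms of spectral averaging
\cite{wegner,sw}. The operator $\mathcal K$ is that of the spectral
representation for composites \cite{bergman}. Combining Lemma 1 with current
conservation parallels the use of Bogoliubov's inequality by Mermin and Wagner
\cite{mw}. We have not seen the orthogonal system $X_\ell$ elsewhere.

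\section{Conclusion}

Under (L) and (U), the level density of a column constrained ensemble at the
Goldstone energy is comparable to the Green's function of the random walk on the
underlying graph. On a hypercubic lattice it diverges exactly when the walk is
recurrent. The same dichotomy holds for Gaussian hopping on decorated lattices,
and on plain lattices after averaging the mean. A mapping to an ensemble of
bounded density can thus be correct near that energy, for these models, only
above two dimensions.

Some hypothesis on the hopping is necessary. If all $w_\ell\ge w_0>0$, then
$H\ge w_0L$ and $n(\epsilon)=O(\epsilon^{d/2})$, so there is no logarithm in two
dimensions.

Three questions remain open. We expect the logarithmic law on the plain Gaussian
square lattice at every mean, but Theorem 3 does not decide any prescribed
value, not even $b=0$. Our arguments need a density and do not cover the bimodal
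hopping of \cite{ss1}. Finally, they concern the mean density and say nothing
about the spacings of the levels that accumulate near zero.

\appendix

\section{Verification of conditions (L) and (U)}

\noindent{\it Example (a).} Put $t=\tan(\vartheta/2)$. The hypothesis says that
$(1+t^2)\rho(t)$ is a positive H\"older function of $\vartheta$ on the whole
circle. In particular $\rho\asymp(1+t^2)^{-1}$, and the $L^2$ assumptions hold.
The function
\[
F(\zeta)=\int\frac{1+t\zeta}{t-\zeta}\,\rho(t)\,{\rm d}t
=\zeta+(1+\zeta^2)\phi_0(\zeta)
\]
is, up to a constant factor, the Herglotz integral of that H\"older function. It
is bounded by Privalov's theorem on conjugate functions \cite{koosis}. On the
real axis,
\[
\phi_0=\frac{F-t}{1+t^2},\qquad \phi_1=1+t\phi_0=\frac{1+tF}{1+t^2}.
\]
Both are $O((1+|t|)^{-1})$, which gives (L) and (U).

\medskip
\noindent{\it Example (b).} The function $\phi_1$ is bounded on compact sets
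because $\rho$ is $C^1$. Since $\rho$ is even,
\[
\phi_1(\zeta)=\int\frac{x^2\rho(x)}{x^2-\zeta^2}\,{\rm d}x .
\]
Let $\zeta\to t$ with $|t|\ge1$. The region $|x|\le|t|/2$ contributes at most
\[
Ct^{-2}\int_0^{|t|}(1+x)^{2-p}\,{\rm d}x\le C|t|^{-p/2},
\]
where $2\le p\le4$ is used. The remaining region contributes $O(|t|^{1-p})$,
the principal values at $x=\pm t$ being controlled by the bound on $\rho'$. As
$p\ge2$, this is also $O(|t|^{-p/2})$. Hence $|\phi_1|^2\le C\rho$.

\medskip
\noindent{\it Example (c).} Let $\varphi$ be the Gaussian density and
$c=w'w''/(w'+w'')$. The density $t^{-2}\varphi(1/t)$ of $1/w'$ is Lipschitz, and
is positive for $t\ne0$. By convolution, $1/c=1/w'+1/w''$ has a positive
Lipschitz density. So the density $\rho_c$ of $c$ is positive and locally
Lipschitz away from zero.

Near zero, restrict by symmetry to $|w'|\le|w''|$ and substitute $w''=c+x$. Then
\[
\rho_c(c)=2\int_{|x|\ge|c|}\varphi(c+x)\,\varphi\Big(c+\frac{c^2}x\Big)
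\Big(1+\frac cx\Big)^2{\rm d}x .
\]
By dominated convergence $\rho_c(c)\to2\varphi(0)>0$ as $c\to0$. For
$0<|c|\le1$, the $c$-derivative of the integrand is at most
$C{\rm e}^{-x^2/4}(1+1/|x|)$ in modulus, and the boundary terms are bounded.
Thus $|\rho_c'(c)|\le C\ln(2/|c|)$, and $\rho_c$ is H\"older near zero.

\section{Proof of Lemma 2}

We may assume $I$ bounded. Let $\nu$ be the averaged spectral measure, $I'$ the
middle half of $I$, and $\lambda=x+i\delta$ with $x\in I'$ and $0<\delta\le1$.
Constants $C$ depend only on $I$. Put
\[
f_\ell=u_\ell^Tf,\qquad
\mathcal E_\ell=u_\ell^T(\mathcal K-\lambda)^{-1}f .
\]
Since $\sum_\ell u_\ell u_\ell^T=1$, we have $\sum_\ell f_\ell^2=1$ and
\begin{align}
1&=\sum_\ell(\xi_\ell-\lambda)f_\ell\,\mathcal E_\ell,\label{one}\\
A&\equiv\Big\langle\sum_\ell|\mathcal E_\ell|^2\Big\rangle
=\int\frac{{\rm d}\nu(y)}{|y-\lambda|^2}\le C+\frac{\nu(I)}{\delta^2},
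\label{A}\\
A'&\equiv\Big\langle\sum_\ell(\im\mathcal E_\ell)^2\Big\rangle
=\int\frac{\delta^2\,{\rm d}\nu(y)}{|y-\lambda|^4}
\le C\delta^2+\frac{\nu(I)}{\delta^2}.\label{Ap}
\end{align}
A small $\nu(I)$ would make the field $\mathcal E$ nearly real. We show that the
randomness of single bonds prevents this.

{\it One bond.} As in eq.(\ref{rank1}),
$\mathcal E_\ell=\alpha_\ell/(\xi_\ell-\zeta_\ell)$, where $\alpha_\ell$ and
$\zeta_\ell$ are independent of $\xi_\ell$ and $\im\zeta_\ell>0$. For a standard
Gaussian $\xi$, consider
\[
q(\zeta)=\frac{|\langle(\xi-\zeta)^{-2}\rangle|}{\langle|\xi-\zeta|^{-2}\rangle}.
\]
This function is continuous and less than $1$ in the upper half-plane. Its
numerator equals $|\int_0^\infty t\,{\rm e}^{it\zeta-t^2/2}{\rm d}t|\le1$. Its
denominator diverges as $\im\zeta\to0$, uniformly for bounded $\zeta$. So
$q\le1-2c_M$ on $\{|\zeta|\le M\}$, with $c_M>0$. From
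$2(\im\mathcal E)^2=|\mathcal E|^2-{\rm Re}\,\mathcal E^2$ we obtain
\begin{equation}
c_M\Big\langle\sum_\ell|\mathcal E_\ell|^2\,1_{|\zeta_\ell|\le M}\Big\rangle
\le A' .
\label{good}
\end{equation}

{\it Large $\zeta_\ell$ are rare.} Since $\|L\|\le8$, we have
$1/4\le|u_\ell|^2\le1$. Let $\hat u=u_\ell/|u_\ell|$, and let $\mathcal K'$ be
$\mathcal K$ at $\xi_\ell=0$. The Schur complement formula gives
\[
|u_\ell|^2\zeta_\ell=\lambda-\hat u^T\mathcal K'\hat u+m(\lambda),
\]
where $m$ is the Stieltjes transform of a positive measure of mass at most
$|\mathcal K'\hat u|^2$. Moreover
\[
\langle|\mathcal K'\hat u|^2\rangle
=\sum_{\ell'\ne\ell}|u_{\ell'}|^2\,(u_{\ell'}^T\hat u)^2\le1 .
\]
Markov's inequality and eq.(\ref{weak}) now give
$\int_{I'}{\rm Prob}(|\zeta_\ell|>M)\,{\rm d}x\le C/M$ for large $M$, uniformly
in $\delta$. We can therefore choose $x\in I'$ such that
\begin{equation}
\sum_\ell f_\ell^2\;{\rm Prob}(|\zeta_\ell|>M)\le C/M .
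\label{bad}
\end{equation}

{\it Conclusion.} Average eq.(\ref{one}) and split each term according to
whether $|\zeta_\ell|\le M$. Apply the Cauchy--Schwarz inequality to both parts,
using eqs.(\ref{good}), (\ref{bad}) and the independence of $\zeta_\ell$ and
$\xi_\ell$. The result is
\[
1\le C\sqrt{A'/c_M}+C\sqrt{A/M}.
\]
If $\nu(I)\le\delta^4$, eqs.(\ref{A}) and (\ref{Ap}) bound the right side by
$C\delta/\sqrt{c_M}+C/\sqrt M$. Choose $M$ large and then $\delta$ small, both
depending only on $I$, so that this is less than $1$. The contradiction shows
that $\nu(I)>\delta^4$. \eop

\end{document}
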